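# Finite-Width Neural Tangent Kernels to All Orders, Uniformly in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feynman diagrams organize the finite-width statistics of the neural tangent kernel (NTK) and its first descendants into a formal series in the inverse width $1/n$. We give Feynman rules for every contraction of parameter derivatives of a multilayer perceptron (MLP) with smooth activation, and prove a remainder bound at every order. For critically initialized networks with activations such as tanh, the bound is uniform in the depth $L$. A joint cumulant containing $m$ copies of the network and $E$ contractions is $O(L^{E-1}n^{1-m/2})$, and each further order gains a factor $L/n$, as long as $L/n$ is bounded. The proofs rest on an exact identity that turns NTK cumulants into derivatives of preactivation cumulants of correlated networks. As applications, we prove the conjecture of Dyer and Gur-Ari for smooth activations, find the sharp size $(L/n)^{k-1}$ of the $k$-th NTK cumulant, and determine the limits of all cumulants when depth and width grow proportionally.

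## 1 Introduction

The NTK is the Gram matrix of the parameter gradients of a neural network. It governs gradient descent to first order in the learning rate, and contractions of higher derivatives govern the higher orders. At infinite width the NTK is deterministic and does not move during training (Jacot et al., 2018). Its fluctuations and its evolution appear as corrections in $1/n$ (Roberts et al., 2022).

Guillen, Misof and Gerken (2026) introduced Feynman rules for these corrections. Their main theorem says that the rules generate the layer-wise recursions for preactivations, the NTK, the dNTK and the ddNTKs at all orders in $1/n$. They also show that criticality at infinite width excludes exponential growth with depth, order by order.

These results concern the coefficients of a formal series. They do not bound the error of a truncation, and they do not give the rate at which the coefficients grow with depth. They therefore leave open how wide a network of depth $L$ must be for the diagrams to describe it. In this article, we answer this question for tanh-like networks at criticality.

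Our main contributions are:

- We give an exact formula (Theorem 1) and Feynman rules with a proved remainder (Theorem 2) for joint cumulants of arbitrary contractions of derivative tensors. The activation need only be smooth with polynomially bounded derivatives, and inputs may coincide.
- We prove that for tanh-like activations at criticality the expansion is one in $L/n$, with constants independent of depth and width (Theorem 3). This is our main result. Its exponent is attained by NTK cumulants of every order (Theorem 5).
- We deduce the Dyer–Gur-Ari conjecture for smooth activations (Corollary 4) and identify the limit of every cumulant as $L/n\to\tau$ (Theorem 6).

## 2 Related Work

The $1/n$ expansion was developed by Yaida (2020) and Roberts et al. (2022). The latter find the depth exponents of the first correction at a physics level of rigor. Banta et al. (2024) gave diagrams for preactivations. Guillen et al. (2026), the work closest to ours, extended them to the NTK, and Guillen and Gerken (2026) treat orthogonal weights.

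Rigorous expansions at fixed depth are known for preactivations and their input derivatives (Hanin, 2024) and for output laws (Celli, 2026; Nica and Ortmann, 2026). These works cover non-smooth activations but do not expand contractions of parameter derivatives. We use their description of a layer as a Gaussian with random covariance, and the edgeless case of Theorem 1 appears in Hanin (2024) and Nica and Ortmann (2026). Hanin also computes the depth growth of the leading coefficients up to the eighth cumulant and conjectures a double-scaling limit.

Dyer and Gur-Ari (2020) conjectured the width exponent of general correlation functions. They proved it for deep linear networks, for one hidden layer, and for ReLU with a single input. Aitken and Gur-Ari (2020) proved it for polynomial activations, which is also the setting of the genus expansion of Muça Cirone et al. (2024). Huang and Yau (2020) bound the kernels of the neural tangent hierarchy at fixed depth. For ReLU, the second moment of the NTK diagonal is known for proportional depth and width (Hanin and Nica, 2020; Seleznova and Kutyniok, 2022). Li et al. (2022) derive covariance diffusions for linear networks and for activations reshaped with the width. Our activation is fixed.

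The identity behind Theorem 1 is due to Price (1958). Dyer and Gur-Ari observed that a contracted pair of derivatives acts like a Wick pairing. At infinite width, Avidan et al. (2023) relate the NTK to kernels of networks with correlated weights. Our use of a backward equation in Appendix E follows the method of Talay and Tubaro (1990).

## 3 Finite-Width Statistics of the NTK and Its Descendants

We consider the MLP
$$z^{(1)}=n_0^{-1/2}W^{(1)}x,\qquad z^{(\ell+1)}=n^{-1/2}W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad 1\le\ell<L,$$
with $L\ge2$ and hidden width $n$. The weights, collected in $\theta$, are independent standard Gaussians. A weight variance $C_W$ is absorbed by multiplying $x$ and $\sigma$ by $\sqrt{C_W}$, which changes each contraction below by a constant factor.

We assume (S) throughout and (C) where stated.

**(S)** $\sigma$ is smooth, and it and each of its derivatives grow at most polynomially.

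**(C)** In addition, the inputs are non-zero, $\sigma$ is bounded, $|\sigma'|\le1$, and
$$\sigma(0)=\sigma''(0)=0,\qquad\sigma'(0)=1,\qquad\lambda:=-\sigma'''(0)>0.$$

Condition (S) includes GeLU, softplus and the sigmoid. Condition (C) includes tanh, erf, arctan and sin at their critical weight variance.

A *contraction graph* $\gamma$ is a multigraph on $\{1,\dots,m\}$ with $E$ edges, self-loops allowed. Each vertex $a$ carries an input $x_a$ and an output index $i_a$. The graph defines the random variable
$$\mathcal T_\gamma=\prod_{\{a,b\}\text{ edge}}\Big(\sum_\mu\frac{\partial^2}{\partial\theta^a_\mu\,\partial\theta^b_\mu}\Big)\prod_{a=1}^m z^{(L)}_{i_a}(x_a;\theta^a)\,\Big|_{\theta^1=\dots=\theta^m=\theta}.$$
One vertex gives a preactivation, and one edge gives the empirical NTK $\widehat\Theta$. The path on three vertices gives the dNTK, and the two trees on four vertices give the ddNTKs.

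If $\gamma$ has connected components $\gamma_1,\dots,\gamma_s$, we study the joint cumulant
$$\mathcal C_\gamma=\mathbb E^c[\mathcal T_{\gamma_1},\dots,\mathcal T_{\gamma_s}].$$
The rank-four tensors of Guillen et al. (2026) are components of such cumulants with $m=4$. We write $\langle\cdot\rangle_G$ for the centered Gaussian expectation with covariance $G$, and $\sigma_a=\sigma(z_a)$.

## 4 Feynman Diagrams from Correlated Networks

Let $\mathbb S_+$ be the cone of positive semidefinite $m\times m$ matrices. Its coordinates are indexed by pairs $\alpha=(a,b)$ with $a\le b$, and $D_\alpha$ denotes the corresponding derivative.

For $R\in\mathbb S_+$, draw $m$ networks such that the vectors $(\theta^1_\mu,\dots,\theta^m_\mu)$ are independent with law $\mathcal N(0,R)$. Network $a$ receives the input $x_a$ and has preactivations $z^{(\ell)}_{i,a}$. At the all-ones matrix $R=J$, the networks have identical weights. Define
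$$\widehat G^{(1)}_{ab}=R_{ab}\frac{x_a\cdot x_b}{n_0},\qquad \widehat G^{(\ell+1)}_{ab}=\frac{R_{ab}}n\sum_{i=1}^n\sigma(z^{(\ell)}_{i,a})\sigma(z^{(\ell)}_{i,b}).\tag{1}$$
Given the earlier layers, the vectors $(z^{(\ell)}_{i,a})_a$ are independent with law $\mathcal N(0,\widehat G^{(\ell)})$. Thus $\widehat G^{(\ell)}$ is a Markov chain on $\mathbb S_+$.

For a pairing $\pi$ and a graph $\gamma$, put
$$\delta_\pi=\prod_{(a,b)\in\pi}\delta_{i_ai_b},\qquad\partial_\gamma=\prod_{\{a,b\}\text{ edge}}(1+\delta_{ab})\frac{\partial}{\partial R_{ab}}.$$
Derivatives on the boundary of $\mathbb S_+$ are defined by continuity, see Appendix A.

**Theorem 1.** *For every width, depth and contraction graph,*
$$\mathcal C_\gamma=\partial_\gamma\Big|_{R=J}\sum_\pi\delta_\pi\,\mathbb E^c_R\big[\widehat G^{(L)}_\alpha:\alpha\in\pi\big],\tag{2}$$
*where $\pi$ runs over the pairings of $\{1,\dots,m\}$. In particular, $\mathcal C_\gamma=0$ for odd $m$.*

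*Proof.* For a set $B$ of vertices, let $c_B(R)$ be the sum in (2), taken over the pairings of $B$. It depends only on the entries $R_{ab}$ with $a,b\in B$. Wick's formula in the last layer and the moment-cumulant formula give
$$\mathbb E_R\prod_{a\in A}z^{(L)}_{i_a,a}=\sum_{\mathcal P\text{ partition of }A}\ \prod_{B\in\mathcal P}c_B(R).$$
Let $A$ be a union of components. Apply the derivatives belonging to the edges in $A$ and set $R=J$. By Price's identity (A1), the left side becomes the mixed moment of the $\mathcal T_{\gamma_j}$ with $\gamma_j$ in $A$.

On the right, a partition that separates the two ends of an edge is annihilated. The surviving partitions are the partitions of the set of components, and each derivative acts on the block containing its edge. The right sides of (2), for all unions of components, therefore satisfy the moment-cumulant relations of the $\mathcal T_{\gamma_j}$. These relations determine the cumulants. ∎

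### 4.1 The Feynman Rules

It remains to expand the chain (1). Let $\kappa_{\alpha_1\dots\alpha_d}(G)$ be the joint cumulant of the variables $Y_{\alpha_1},\dots,Y_{\alpha_d}$ under $\langle\cdot\rangle_G$, where $Y_{ab}=R_{ab}\sigma_a\sigma_b$. The infinite-width kernel is given by $K^{(1)}=\widehat G^{(1)}$ and $K^{(\ell+1)}_\alpha=\kappa_\alpha(K^{(\ell)})$. It depends on $R$.

(i) A diagram has $e_\ell$ numbered lines at each level $\ell=1,\dots,L$, with $e_1=0$. Every line carries a pair index. The $k=e_L$ lines of level $L$ are external and have prescribed indices.

(ii) The lines of level $\ell+1$ are partitioned into non-empty blocks. Each block is the set of outgoing lines of a vertex in layer $\ell$. For $\ell<L$, each line of level $\ell$ enters one vertex of layer $\ell$.

(iii) A vertex in layer $\ell$ with outgoing indices $\alpha_1,\dots,\alpha_d$ and incoming indices $\beta_1,\dots,\beta_r$ has the weight
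$$n^{1-d}\,D_{\beta_1}\cdots D_{\beta_r}\kappa_{\alpha_1\dots\alpha_d}(K^{(\ell)}).$$
Vertices with $(d,r)=(1,0)$ are forbidden.

(iv) To evaluate a diagram, multiply the weights, sum over internal indices and divide by $\prod_{\ell<L}e_\ell!$.

A diagram is proportional to $n^{-j}$, where $j=\sum(d-1)$, summed over vertices, is its *order*. If layer $\ell$ contributes $j_\ell$ to the order, it has at most $j_\ell$ vertices without incoming lines. Hence $e_{\ell+1}\le e_\ell+2j_\ell$, so all $e_\ell\le2j$ and each order contains finitely many diagrams. By Euler's formula, a connected diagram with $h$ loops has order $k-1+h$.

Let $\mathcal W_{\pi,h}(R)$ be the sum of the connected $h$-loop diagrams whose external indices are the pairs of $\pi$, with the power of $n$ removed. For a single pair, set $\mathcal W_{\{\alpha\},0}=K^{(L)}_\alpha$. The contraction graph enters only in the last rule.

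(v) The $h$-loop coefficient of $\gamma$ is $c_{\gamma,h}(L)=\partial_\gamma|_{R=J}\sum_\pi\delta_\pi\mathcal W_{\pi,h}(R)$.

**Theorem 2.** *Let $m$ be even and fix $L$. For every $N\ge0$,*
$$\mathcal C_\gamma=n^{1-m/2}\Big(\sum_{h<N}c_{\gamma,h}(L)\,n^{-h}+O(n^{-N})\Big).$$

*Proof.* See Appendix B. ∎

As an illustration, take the edges $\{1,2\}$ and $\{3,4\}$, which describe the NTK variance. The trees with two external lines satisfy
$$V^{(\ell+1)}_{\alpha,\beta}=\kappa_{\alpha\beta}+\sum_{\alpha',\beta'}D_{\alpha'}\kappa_\alpha\,D_{\beta'}\kappa_\beta\,V^{(\ell)}_{\alpha',\beta'}.$$
Put $B=\partial_\gamma V_{13,24}|_{R=J}$. For $a\neq b$, the infinite-width NTK is $\Theta_{ab}=\partial K_{ab}/\partial R_{ab}|_{R=J}$. In the sum, only the term $(\alpha',\beta')=(13,24)$ depends on both $R_{12}$ and $R_{34}$. Therefore
$$B^{(\ell+1)}=\Theta^{(\ell)}_{12}\Theta^{(\ell)}_{34}\langle\sigma_1'\sigma_2'\sigma_3'\sigma_4'\rangle_{K^{(\ell)}}+\langle\sigma_1'\sigma_3'\rangle_{K^{(\ell)}}\langle\sigma_2'\sigma_4'\rangle_{K^{(\ell)}}B^{(\ell)}.\tag{3}$$
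This is the known recursion for the tensor $B$ (Roberts et al., 2022; Guillen et al., 2026).

### 4.2 Uniformity in Depth

The constant in Theorem 2 depends on $L$. At criticality we can determine this dependence.

**Theorem 3.** *Assume (C). Let $m$ be even, $N\ge0$ and $\tau_0\ge1$. There is a constant $C$, depending only on $\sigma$, $\gamma$, the inputs, $N$ and $\tau_0$, such that for all $n$ and $L$ with $L\le\tau_0n$,*
$$\Big|\mathcal C_\gamma-n^{1-m/2}\sum_{h<N}c_{\gamma,h}(L)\,n^{-h}\Big|\le C\,\frac{L^{E-1}}{n^{m/2-1}}\Big(\frac Ln\Big)^N.$$
*Moreover, $|c_{\gamma,h}(L)|\le CL^{E-1+h}$ for $h<N$.*

*Proof.* See Appendix C. ∎

## 5 Applications

### 5.1 Width Scaling of Correlation Functions

The following is the conjecture of Dyer and Gur-Ari (2020) for all activations satisfying (S).

**Corollary 4.** *Suppose $\gamma$ has $s_{\rm e}$ components with an even and $s_{\rm o}$ components with an odd number of vertices. At any fixed depth,*
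$$\mathbb E\,\mathcal T_\gamma=O\big(n^{s_{\rm e}+s_{\rm o}/2-m/2}\big).$$

*Proof.* Expand $\mathbb E\prod_j\mathcal T_{\gamma_j}$ in cumulants. By Theorem 1, a partition of the components contributes only if each block has an even total number of vertices. Such a partition has $b\le s_{\rm e}+s_{\rm o}/2$ blocks. By Theorem 2 it contributes $O(n^{b-m/2})$. ∎

### 5.2 Gradient Stability with Sharp Exponents

For $N=0$, Theorem 3 bounds the cumulants of the finite network itself.

| Cumulant of | $m$ | $E$ | Bound, up to a constant |
|---|---|---|---|
| four preactivations | 4 | 0 | $1/(Ln)$ |
| two preactivations and the NTK | 4 | 1 | $1/n$ |
| a preactivation and the dNTK | 4 | 2 | $L/n$ |
| either ddNTK | 4 | 3 | $L^2/n$ |
| $k$ NTKs | $2k$ | $k$ | $(L/n)^{k-1}$ |

The last line cannot be improved for any $k\ge2$.

**Theorem 5.** *Assume (C), let all inputs be equal and fix $k\ge2$. There are $c,C>0$ such that for $2\le L\le cn$,*
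$$c\,(L/n)^{k-1}\le\mathbb E^c[\widehat\Theta_{12},\widehat\Theta_{23},\dots,\widehat\Theta_{k1}]\le C\,(L/n)^{k-1},$$
*where the subscripts are output indices.*

*Proof.* See Appendix D. ∎

### 5.3 Proportional Depth and Width

Under (C), the correlation matrix of $K^{(\ell)}$ at $R=J$ converges to a matrix $\Gamma_*$, as shown in Appendix E. Let $\Omega=\{\rho\in\mathbb S_+:\operatorname{tr}\rho\le1\}$. For $\tau\ge0$ and $\rho\in\Omega$, consider a diffusion $\Gamma(t)$ in $\mathbb S_+$ with $\Gamma(0)=\Gamma_*$, drift $\rho_{ab}\Gamma_{ab}$ and covariation
$$d[\Gamma_{ab},\Gamma_{cd}]=\tau\,(\Gamma_{ac}\Gamma_{bd}+\Gamma_{ad}\Gamma_{bc})\,dt.$$
For $\rho=0$ this is the covariance diffusion of a deep linear network (Li et al., 2022). Set
$$H_{ab}=\Gamma_{ab}(1)\Big(\int_0^1\Gamma_{aa}\,dt\int_0^1\Gamma_{bb}\,dt\Big)^{-1/2}.$$

**Theorem 6.** *Assume (C). Such a diffusion exists, and the law of $H$ is unique. If $L,n\to\infty$ with $L/n\to\tau<\infty$, then for every $\gamma$,*
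$$(\lambda L)^{m/2}L^{-E}\,\mathcal C_\gamma\longrightarrow\partial_\gamma\Big|_{\rho=0}\sum_\pi\delta_\pi\,\mathbb E^c[H_\alpha:\alpha\in\pi],$$
*where $\partial_\gamma$ now acts on $\rho$. Furthermore, in distribution,*
$$\sqrt{\lambda L}\,z^{(L)}_i(x)\longrightarrow g\,\Big(M_1\Big/\int_0^1M_t\,dt\Big)^{1/2},\qquad M_t=e^{\sqrt{2\tau}\,b_t-\tau t},$$
*where $b$ is a standard Brownian motion and $g$ is an independent standard Gaussian.*

*Proof.* See Appendix E. ∎

The activation thus enters the limit only through $\lambda$ and $\Gamma_*$. For the class (C), the second statement establishes and identifies the double-scaling limit of a preactivation conjectured by Hanin (2024).

## 6 Limitations

We treat Gaussian MLPs at initialization, with equal hidden widths and no biases. Smoothness is used throughout, so ReLU, to which Guillen et al. (2026) also apply their rules, is not covered. Uniformity in depth is proved only under (C), which does not contain every critical activation. We do not track how the constants depend on the order, and we do not claim that the series converges. For the NTK, Theorem 6 gives convergence of all moments, but not convergence in distribution.

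## References

- Aitken, K. and Gur-Ari, G. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687, 2020.
- Avidan, Y., Li, Q. and Sompolinsky, H. Connecting NTK and NNGP. arXiv:2309.04522, 2023.
- Banta, I., Cai, T., Craig, N. and Zhang, Z. Structures of neural network effective theories. *Phys. Rev. D* 109, 2024.
- Celli, L. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.
- Dyer, E. and Gur-Ari, G. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- Guillen, M. and Gerken, J. E. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563, 2026.
- Guillen, M., Misof, P. and Gerken, J. E. Finite-width neural tangent kernels from Feynman diagrams. *ICML*, 2026. arXiv:2508.11522.
- Hanin, B. Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR* 25, 2024.
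- Hanin, B. and Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020.
- Hörmander, L. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.
- Huang, J. and Yau, H.-T. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.
- Jacot, A., Gabriel, F. and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Li, M., Nica, M. and Roy, D. M. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.
- Muça Cirone, N., Hamdan, J. and Salvi, C. Genus expansion for non-linear random matrix ensembles with applications to neural networks. arXiv:2407.08459, 2024.
- Nica, M. and Ortmann, J. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.
- Price, R. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.
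- Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
- Roberts, D. A., Yaida, S. and Hanin, B. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.
- Seleznova, M. and Kutyniok, G. Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. *ICML*, 2022.
- Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.
- Yaida, S. Non-Gaussian processes and neural networks at finite widths. *MSML*, 2020.

## A Standard Tools

A function on a closed convex set with non-empty interior is called smooth if all its derivatives in the interior extend continuously to the boundary. Taylor's formula and the chain rule hold for such functions. We write $\|\cdot\|_p$ for the $L^p$ norm, with $2\le p<\infty$.

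**Price's identity** (Price, 1958). If $F$ is smooth and it and all its derivatives are polynomially bounded, then
$$(1+\delta_{ab})D_{ab}\langle F\rangle_G=\langle\partial_a\partial_bF\rangle_G.\tag{A1}$$
This is classical for positive definite $G$. Writing $z=G^{1/2}g$ shows that the right side is continuous and polynomially bounded on $\mathbb S_+$. Hence $\langle F\rangle_G$ is smooth on the closed cone, with polynomially bounded derivatives. We also use (A1) for the weights, whose covariance is $R\otimes\mathrm{Id}$.

**Martingale inequality** (Rio, 2009). If $\mathbb E[\xi\mid U]=0$, then
$$\|U+\xi\|_p^2\le\|U\|_p^2+(p-1)\|\xi\|_p^2.\tag{A2}$$
In particular, an average of $n$ independent copies of a centered variable $Y$ has $L^p$ norm at most $\sqrt{p/n}\,\|Y\|_p$.

**Interpolation** (Hörmander, 1976, Appendix A). On a compact convex set with non-empty interior, for $0\le r\le r'$,
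$$\|F\|_{C^r}\le C\,\|F\|_{C^0}^{1-r/r'}\|F\|_{C^{r'}}^{r/r'}.\tag{A3}$$

## B Proof of Theorem 2

All estimates in this appendix are uniform in $R\in J+\Omega$, and constants may depend on $L$. Let $\Delta^{(\ell)}=\widehat G^{(\ell)}-K^{(\ell)}$, so that $\Delta^{(1)}=0$.

**Concentration.** The entry $\Delta^{(\ell+1)}_\alpha$ is the sum of $\kappa_\alpha(\widehat G^{(\ell)})-\kappa_\alpha(K^{(\ell)})$ and a conditionally centered average of $n$ conditionally independent terms. The first part is at most $C|\Delta^{(\ell)}|(1+|\Delta^{(\ell)}|)^C$ in absolute value. Induction and (A2) give $\|\Delta^{(\ell)}\|_p=O(n^{-1/2})$ for every $p$.

**Moments.** The conditional cumulants of order $d$ of $\widehat G^{(\ell+1)}$ are $n^{1-d}\kappa_{\alpha_1\dots\alpha_d}(\widehat G^{(\ell)})$. Therefore
$$\mathbb E\Big[\prod_{i=1}^e\Delta^{(\ell+1)}_{\alpha_i}\,\Big|\,\widehat G^{(\ell)}=G\Big]=\sum_{\mathcal P}\prod_{B\in\mathcal P}n^{1-|B|}\tilde\kappa_{\alpha_B}(G)=:\psi(G).\tag{B1}$$
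Here $\mathcal P$ runs over the partitions of $\{1,\dots,e\}$. For singletons $\tilde\kappa_\alpha=\kappa_\alpha-\kappa_\alpha(K^{(\ell)})$, and otherwise $\tilde\kappa=\kappa$.

The derivatives of $\psi$ are polynomially bounded, uniformly in $n$. Taylor's formula and the concentration bound yield
$$\mathbb E\prod_{i=1}^e\Delta^{(\ell+1)}_{\alpha_i}=\sum_{e'<2N}\frac1{e'!}\sum_{\beta_1,\dots,\beta_{e'}}D_{\beta_1}\cdots D_{\beta_{e'}}\psi(K^{(\ell)})\ \mathbb E\prod_{i=1}^{e'}\Delta^{(\ell)}_{\beta_i}+O(n^{-N}).$$
The Leibniz rule assigns each $\beta_i$ to a block of $\mathcal P$. An undifferentiated singleton vanishes at $K^{(\ell)}$. These are rules (ii)–(iv) for one layer.

By iteration, a moment of $\Delta^{(L)}$ equals, up to $O(n^{-N})$, the sum of the diagrams with fewer than $2N$ lines at each internal level. Since $e_\ell\le2j$, this sum contains every diagram of order below $N$.

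**Cumulants.** Every vertex has an outgoing line, so every component of a diagram contains an external line. Components with $e_\ell^{(1)},e_\ell^{(2)},\dots$ lines at an internal level $\ell$ can have their numberings interleaved in $e_\ell!/\prod_ie_\ell^{(i)}!$ ways. By rule (iv), the series of all diagrams is therefore the sum, over partitions of the external lines, of products of connected series. This is the moment-cumulant relation. Hence the connected diagrams give the asymptotic series of the cumulants of $\Delta^{(L)}$. Passing to $\widehat G^{(L)}$ adds $K^{(L)}$ to the mean.

**Derivatives in $R$.** Let $F_M(R)$ be the cumulant $\mathbb E^c_R[\widehat G^{(L)}_\alpha:\alpha\in\pi]$ minus its terms of order below $M$. We have shown that $\|F_M\|_{C^0}=O(n^{-M})$.

For $\pi'\subseteq\pi$, assign a separate output neuron $i(\alpha)$ to each pair, enlarging the output layer if necessary. Then
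$$\mathbb E_R\prod_{\alpha\in\pi'}\widehat G^{(L)}_\alpha=\mathbb E_R\prod_{\alpha=(a,b)\in\pi'}z^{(L)}_{i(\alpha),a}\,z^{(L)}_{i(\alpha),b}.\tag{B2}$$
By (A1) and the chain rule, a derivative of (B2) of order at most $2E$ is a sum of $O(n^b)$ terms, for some $b$ depending on $L$, $m$ and $E$. Each term is a bounded multiple of the expectation of a product of boundedly many weights and factors $\sigma^{(r)}(z^{(\ell)}_{i,a})$. It is $O(1)$ by Hölder's inequality.

The diagrams are smooth in $R$, so $\|F_M\|_{C^{2E}}=O(n^b)$ with $b$ independent of $M$. By (A3), $\|F_M\|_{C^E}=O(n^{(b-M)/2})$. Since $M$ is arbitrary, the expansion holds in $C^E$ to every order. Theorem 1 completes the proof. ∎

## C Proof of Theorem 3

We take
$$R=J+\rho/L,\qquad\rho\in\Omega,\qquad\varepsilon_\ell=\ell/n.$$
From now on, constants are independent of $\rho$, $n$, $L$ and $\ell$, subject to $\ell\le L\le\tau_0n$. We first expand the moments of $\widehat G^{(L)}$ uniformly in $\rho$, and then show that the expansion may be differentiated.

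### C.1 The Infinite-Width Kernel

Since $\sigma$ is bounded, the diagonal entries of all $\widehat G^{(\ell)}$ and $K^{(\ell)}$ lie in a fixed interval $[0,Q]$. We only consider covariances with this property. Put $\Psi_{ab}(G)=\langle\sigma_a\sigma_b\rangle_G$ and $\varphi(q)=\langle\sigma^2\rangle_q$. Evaluating derivatives at $G=0$ with (A1) gives
$$\Psi_{ab}(G)=G_{ab}\Big(1-\frac\lambda2(G_{aa}+G_{bb})\Big)+r_{ab}(G),\tag{C1}$$
where $r_{ab}$ is smooth and its derivatives of order at most two vanish at $0$.

Condition (C) implies $|\sigma(z)|<|z|$ for $z\ne0$. As $\varphi'(q)=\langle z\sigma\sigma'\rangle_q/q$, we have $0<\varphi(q)<q$ and $|\varphi'(q)|<1$ for $q>0$. Hence
$$\omega(q):=\frac1{\varphi(q)}-\frac1q=\lambda+O(q)$$
lies between two positive constants on $[0,Q]$.

The entries $k_a^{(\ell)}=K^{(\ell)}_{aa}$ satisfy $R_{aa}/k_a^{(\ell+1)}=1/k_a^{(\ell)}+\omega(k_a^{(\ell)})$, and $1\le R_{aa}^L\le3$. It follows that
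$$k_a^{(\ell)}\asymp1/\ell.\tag{C2}$$

We also need that for $q\in[0,Q]$ and $k\in(0,Q]$,
$$\frac{|\varphi(q)-\varphi(k)|}{\varphi(k)}\le(1+Ck^2)\frac{|q-k|}k.\tag{C3}$$
To see this, consider the slope $s=\int_0^1\varphi'(k+t(q-k))\,dt$, which equals $1-\lambda(q+k)+O(q^2+k^2)$. Near $(q,k)=(0,0)$ this gives $|s|\le1-\lambda k+Ck^2$. Away from the origin, $|s|$ is bounded by a constant below one, so the same inequality holds with a larger $C$. Since $\varphi(k)/k=1-\lambda k+O(k^2)$ is bounded away from zero, (C3) follows.

### C.2 Concentration

Define the normalized fluctuation
$$X^{(\ell)}_{ab}=\big(\widehat G^{(\ell)}_{ab}-K^{(\ell)}_{ab}\big)\big/\big(k_a^{(\ell)}k_b^{(\ell)}\big)^{1/2}.$$
Write $X^{(\ell+1)}=f_\ell(X^{(\ell)})+\xi_\ell$, where $f_\ell(X^{(\ell)})$ is the conditional mean. Then $X^{(1)}=0$ and $f_\ell(0)=0$. By (C2),
$$|D^rf_\ell|\le C_r\,\ell^{1-r}\qquad(r\ge1).\tag{C4}$$
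By (A2) and $|\sigma(z)|\le|z|$, the conditional $L^p$ norm of $(\xi_\ell)_{ab}$ is at most $Cn^{-1/2}(1+|X^{(\ell)}_{aa}|+|X^{(\ell)}_{bb}|)$.

**Lemma 7.** *Let $A_\ell=Df_\ell(0)$. All products $A_\ell A_{\ell-1}\cdots A_{\ell'}$ are bounded by one constant. Moreover, $\|X^{(\ell)}\|_p\le C_p\,\varepsilon_\ell^{1/2}$ for every $p$.*

*Proof.* Dropping layer indices, let $c_{ab}=K_{ab}/\sqrt{k_ak_b}\in[-1,1]$. By (C1) and (C2),
$$(A_\ell X)_{ab}=X_{ab}-\frac\lambda2c_{ab}(k_aX_{aa}+k_bX_{bb})+O(\ell^{-2}+L^{-1})|X|.$$
Use the norm $\sum_{a<b}|X_{ab}|+m\sum_a|X_{aa}|$. Beyond a bounded number of layers, all $\lambda k_a\le1$. The explicit part of $A_\ell$ then lowers the second sum by $m\lambda\sum_ak_a|X_{aa}|$ and raises the first by at most this amount. Hence $\|A_\ell\|\le1+C(\ell^{-2}+L^{-1})$ for all $\ell$, which proves the first claim.

For a diagonal entry, (C3) gives $|f_\ell(X)_{aa}|\le(1+C\ell^{-2})|X_{aa}|$. By (A2),
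$$\|X^{(\ell+1)}_{aa}\|_p^2\le(1+C\ell^{-2}+C/n)\|X^{(\ell)}_{aa}\|_p^2+C/n.$$
Thus $X_{\rm d}=\max_a|X_{aa}|$ satisfies $\|X^{(\ell)}_{\rm d}\|_p\le C\varepsilon_\ell^{1/2}$ for every $p$.

Positivity of $\widehat G$ implies $|X|\le C(1+X_{\rm d})$. Using (C1), and distinguishing $X_{\rm d}\le1$ from $X_{\rm d}>1$ in the second step, we get
$$|f_\ell(X)-A_\ell X|\le C\ell^{-1}X_{\rm d}|X|+C\ell^{-2}(1+|X|)|X|^2\le C\ell^{-1}X_{\rm d}(1+X_{\rm d})^2+C\ell^{-2}|X|.$$
Now iterate $X^{(\ell+1)}=A_\ell X^{(\ell)}+(f_\ell-A_\ell)(X^{(\ell)})+\xi_\ell$, and apply (A2) entrywise to the sum of the noise terms. This gives
$$\|X^{(\ell)}\|_p\le C\varepsilon_\ell^{1/2}+C\sum_{\ell'<\ell}\ell'^{-2}\|X^{(\ell')}\|_p.$$
Gronwall's inequality proves the second claim. ∎

### C.3 Expansion of the Moments

Let $\mu_e^{(\ell)}=\mathbb E\,(X^{(\ell)})^{\otimes e}$, with $\mu_0=1$.

**Lemma 8.** *For all $e\ge1$ and $N\ge0$ there are uniformly bounded tensors $u^{(\ell)}_{e,j}$, independent of $n$, such that*
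$$\mu_e^{(\ell)}=\sum_{1\le j<N}u^{(\ell)}_{e,j}\,\varepsilon_\ell^j+O(\varepsilon_\ell^N).\tag{C5}$$

*Proof.* The function $\kappa_{\alpha_1\dots\alpha_d}(G)$ is smooth and $O(|G|^d)$. Since the cone has non-empty interior, its Taylor coefficients at $0$ of degree below $d$ vanish. Its $r$-th derivatives are therefore $O(|G|^{\max(d-r,0)})$. By (C2), the conditional cumulant of $X^{(\ell+1)}$ of order $d\ge2$ is thus $n^{1-d}$ times a function of $X^{(\ell)}$ whose derivatives of every order are $O((1+|X|)^d)$.

Expand the conditional moment over partitions as in (B1). The partition into singletons gives $f_\ell(X)^{\otimes e}$, to which we apply (C4). A partition with $e-j$ blocks carries the factor $n^{-j}=\ell^{-1}\varepsilon_\ell^j\,\ell^{1-j}$. Hence
$$\mathbb E\big[(X^{(\ell+1)})^{\otimes e}\mid X^{(\ell)}=X\big]=(A_\ell X)^{\otimes e}+\frac1\ell\sum_{j=0}^{e-1}\varepsilon_\ell^j\,\psi_{j}(X).$$
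The functions $\psi_j$ do not depend on $n$. They and their derivatives have uniform polynomial bounds, and the Taylor expansion of $\psi_0$ at $0$ starts in degree $e+1$ or higher.

Taylor's formula and Lemma 7 give
$$\mu_e^{(\ell+1)}=A_\ell^{\otimes e}\mu_e^{(\ell)}+\frac1\ell\Big[\sum_{e<e'<2N}b_{0,e'}\mu_{e'}^{(\ell)}+\sum_{j=1}^{e-1}\sum_{e'<2N}\varepsilon_\ell^j\,b_{j,e'}\mu_{e'}^{(\ell)}+O(\varepsilon_\ell^N)\Big],\tag{C6}$$
where the linear maps $b_{j,e'}$ are uniformly bounded and independent of $n$.

We use induction on $N$ and, for fixed $N$, downward induction on $e$. For $e\ge2N$, which includes the case $N=0$, (C5) follows from Lemma 7.

Let $e<2N$. The first sum in (C6) has the form (C5) by the downward induction. The second has this form by the statement for $N-1$, because $j\ge1$ and $\varepsilon_\ell\le\tau_0$. We now iterate (C6) from $\mu_e^{(1)}=0$. The products of the $A_\ell$ are bounded and independent of $n$, and
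$$\sum_{\ell'<\ell}\frac1{\ell'}\Big(\frac{\ell'}\ell\Big)^j\le1\qquad(j\ge1).$$
So $\mu_e^{(\ell)}$ has the form (C5) as well. ∎

For a subset $\pi'$ of a pairing, put $\varepsilon=L/n$ and
$$\Phi_n(\rho)=L^{|\pi'|}\,\mathbb E_{J+\rho/L}\prod_{\alpha\in\pi'}\widehat G^{(L)}_\alpha.$$
By (C2) and Lemma 8, there are uniformly bounded functions $\phi_j(\rho)$, depending on $L$ but not on $n$, such that for every $N$
$$\Big\|\Phi_n-\sum_{j<N}\phi_j\varepsilon^j\Big\|_{C^0(\Omega)}\le C\varepsilon^N.\tag{C7}$$

### C.4 Derivative Bounds

Consider one of the $m$ networks, with weight variance $c=R_{aa}\in[1,1+1/L]$. Let $\eta_1,\dots,\eta_r$ be standard Gaussian vectors in parameter space, independent of each other and of the weights. For a multi-index $\nu$, define
$$u_\nu^{(\ell)}=\partial_t^\nu\big|_{t=0}\,z^{(\ell)}\Big(x;\theta+\sum_jt_j\eta_j\Big).$$

**Lemma 9.** *Each coordinate of $u^{(\ell)}_\nu$ has $L^p$ norm at most $C_{p,\nu}\,\ell^{(|\nu|-1)/2}$.*

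*Proof.* Let $y_\nu$ be the same derivative of $\sigma(z^{(\ell)})$, and let $1_j$ be the $j$-th unit multi-index. Then
$$u_\nu^{(\ell+1)}=n^{-1/2}\Big(W^{(\ell+1)}y_\nu+\sum_j\nu_j\,\eta_j^{(\ell+1)}y_{\nu-1_j}\Big).$$
Given the earlier layers, these derivatives are jointly centered Gaussian, and they are independent and identically distributed across neurons. A coordinate of $u^{(\ell+1)}_\nu$ has conditional variance
$$v_\nu^{(\ell+1)}=\frac1n\sum_i\Big(c\,y_{\nu,i}^2+\sum_j\nu_j^2\,y_{\nu-1_j,i}^2\Big).\tag{C8}$$
It suffices to prove $\|v_\nu^{(\ell)}\|_p\le C\ell^{d-1}$ for every $p$, where $d=|\nu|$. The values $v^{(1)}_\nu$ are deterministic and bounded. We use induction on $d$. The case $d=0$ follows from (C2) and Lemma 7.

*The case $d=1$.* Let $(z,u)$ be centered Gaussian with variances $q\le Q$ and $v$. We claim that
$$\mathbb E[\sigma'(z)^2u^2]\le(1-c_0q)\,v$$
for a constant $0<c_0\le1/Q$. Write $z=\sqrt q\,g$ and split $u$ into a multiple of $g$ and an independent part. It is then enough that $\mathbb E[1-\sigma'(z)^2]$ and $\mathbb E[(1-\sigma'(z)^2)g^2]$ are both at least $c_0q$. This holds because $1-\sigma'(z)^2$ is non-negative everywhere and at least $\lambda z^2/2$ near zero.

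Put $v=v_\nu^{(\ell)}$, $q=v_0^{(\ell)}$ and $v_*=1/c_0$. The conditional mean $\bar v$ of (C8) is at most $c(1-c_0q)v+q$. Therefore
$$\bar v-v_*\le(1-c_0q)(v-v_*)+v/L\le(v-v_*)_++v/L.$$
The fluctuation $\xi=v^{(\ell+1)}_\nu-\bar v$ has $\|\xi\|_p\le Cn^{-1/2}(1+\|v\|_p)$. Moreover, $(v_\nu^{(\ell+1)}-v_*)_+\le|(\bar v-v_*)_++\xi|$. By (A2), the norms $U_\ell=\|(v_\nu^{(\ell)}-v_*)_+\|_p$ satisfy
$$U_{\ell+1}^2\le U_\ell^2+\frac CL(1+U_\ell^2).$$
They are thus bounded for $\ell\le L$.

*The case $d\ge2$.* By the chain rule, $y_\nu=\sigma'(z)u_\nu+w$ coordinatewise. Here $w$ is a fixed linear combination of terms $\sigma^{(k)}(z)u_{\nu^1}\cdots u_{\nu^k}$, with $k\ge2$ and non-zero multi-indices $\nu^1,\dots,\nu^k$ summing to $\nu$.

By induction, such a term is $O(\ell^{(d-k)/2})$ in every $L^p$. For $k=2$ we gain another factor $\ell^{-1/2}$, because $\sigma''(0)=0$. Hence $\|w_i\|_p\le C\ell^{(d-3)/2}$. Likewise $\|y_{\nu-1_j,i}\|_p\le C\ell^{(d-2)/2}$.

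We have $y_{\nu,i}^2\le u_{\nu,i}^2+2|u_{\nu,i}w_i|+w_i^2$. Also $\sum_iu_{\nu,i}^2=v_\nu^{(\ell)}\chi_n^2$ with an independent chi-squared variable, and $\|\chi_n^2/n\|_p\le1+C/n$ by (A2). So $V_\ell=\|v_\nu^{(\ell)}\|_p$ satisfies
$$V_{\ell+1}\le(1+C/L)V_\ell+CV_\ell^{1/2}\ell^{(d-3)/2}+C\ell^{d-2}.$$
Summing and using $d\ge2$, the finite number $V^*=\max_{\ell'\le\ell}V_{\ell'}$ obeys $V^*\le C(V^*)^{1/2}\ell^{(d-1)/2}+C\ell^{d-1}$. Thus $V^*\le C\ell^{d-1}$. ∎

By (A1), an $r$-th derivative of (B2) in $R$ inserts $r$ contractions. We represent each of them with its own Gaussian vector:
$$\sum_\mu\frac{\partial^2}{\partial\theta^a_\mu\partial\theta^b_\mu}=\mathbb E_\eta\,(\eta\cdot\nabla_{\theta^a})(\eta\cdot\nabla_{\theta^b}).$$
The result is the expectation of a product of $2|\pi'|$ variables as in Lemma 9, with total derivative order $2r$. By Hölder's inequality it is $O(L^{r-|\pi'|})$. Each derivative in $\rho$ is $1/L$ times a derivative in $R$, so
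$$\|\Phi_n\|_{C^r(\Omega)}\le C_r\qquad\text{for every }r.\tag{C9}$$

### C.5 Differentiating the Expansion

We first show that each $\phi_j$ is bounded in every $C^r(\Omega)$, uniformly in $L$. Suppose this holds for $\phi_0,\dots,\phi_{j-1}$, and let
$$F_n=\varepsilon^{-j}\Big(\Phi_n-\sum_{i<j}\phi_i\varepsilon^i\Big).$$
By (C7), $\|F_n-\phi_j\|_{C^0}\le C\varepsilon$. By (C9), $\|F_n\|_{C^{r'}}\le C\varepsilon^{-j}$ for every $r'$. Taking $r'=2(j+1)r$ in (A3) gives $\|F_n-F_{2n}\|_{C^r}\le C\varepsilon^{1/2}$. Summation over $n=L,2L,4L,\dots$ proves the claim for $\phi_j$.

The remainder of order $2N$ in (C7) is now $O(\varepsilon^{2N})$ in $C^0$ and $O(1)$ in $C^{2r}$. By (A3) it is $O(\varepsilon^N)$ in $C^r$. The terms with $N\le j<2N$ are also $O(\varepsilon^N)$ in $C^r$. Hence (C7) holds in every $C^r(\Omega)$.

Cumulants are polynomials in moments, and $\partial_\gamma$ is $L^E$ times the same operator in $\rho$. Theorem 1 therefore gives, for every $M$,
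$$\mathcal C_\gamma=L^{E-m/2}\Big(\sum_{j<M}a_j(L)\,\varepsilon^j+O(\varepsilon^M)\Big),$$
where the $a_j(L)$ are bounded in $L$ and independent of $n$.

Fix $L$ and let $n\to\infty$. Comparison with Theorem 2 shows that $a_j(L)=0$ for $j<m/2-1$, and that $c_{\gamma,h}(L)=L^{E-1+h}a_{m/2-1+h}(L)$. Taking $M=m/2-1+N$ proves Theorem 3. ∎

## D Proof of Theorem 5

The upper bound is Theorem 3. For the lower bound, let $w_i$ be the rows of $W^{(L)}$ and put
$$M=n^{-1}\operatorname{diag}\big(\sigma'(z^{(L-1)})\big)\,\widehat\Theta^{(L-1)}\operatorname{diag}\big(\sigma'(z^{(L-1)})\big),$$
where $\widehat\Theta^{(L-1)}$ is the $n\times n$ NTK of layer $L-1$. The matrix $M$ is positive semidefinite and independent of the $w_i$. By the chain rule,
$$\widehat\Theta_{ij}=\delta_{ij}\,n^{-1}|\sigma(z^{(L-1)})|^2+w_i^\top Mw_j.$$
Every non-empty proper subproduct of $\widehat\Theta_{12}\widehat\Theta_{23}\cdots\widehat\Theta_{k1}$ is odd in some $w_i$ and has mean zero. The cumulant therefore equals the full moment, which is $\mathbb E\operatorname{tr}M^k$.

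Theorem 3 gives
$$\mathbb E\operatorname{tr}M\le\mathbb E\,\widehat\Theta_{11}\le C,\qquad\mathbb E\operatorname{tr}M^2=B^{(L)}/n+O(L^2/n^2),$$
with $B$ as in (3). For one input and $R=J$, the positive numbers $\chi_\ell=\langle\sigma'^2\rangle_{K^{(\ell)}}$ satisfy
$$\chi_\ell=1-\lambda K^{(\ell)}+O(\ell^{-2})=\big(1+O(\ell^{-2})\big)K^{(\ell+1)}/K^{(\ell)}.$$
Hence $\chi_{\ell'}\cdots\chi_{\ell-1}\asymp\ell'/\ell$. The recursion $\Theta^{(\ell+1)}=K^{(\ell+1)}+\chi_\ell\Theta^{(\ell)}$, with $\Theta^{(1)}=K^{(1)}$, now gives $\Theta^{(\ell)}\asymp1$. Then (3) gives $B^{(L)}\asymp\sum_{\ell<L}(\ell/L)^2\asymp L$.

So $\mathbb E\operatorname{tr}M^2\ge c'L/n$ when $L/n$ is small enough. Hölder's inequality for the eigenvalues of $M$ yields
$$\mathbb E\operatorname{tr}M^k\ge\frac{(\mathbb E\operatorname{tr}M^2)^{k-1}}{(\mathbb E\operatorname{tr}M)^{k-2}}\ge c\,(L/n)^{k-1}.\qquad∎$$

## E Proof of Theorem 6

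We keep the notation of Appendix C and fix $\rho\in\Omega$. By (C1) and (C2), the correlation matrix of $K^{(\ell)}$ at $R=J$ changes by $O(\ell^{-2})$ per layer. Hence $\Gamma_*$ exists.

### E.1 A Change of Variables

Let $q_a=\widehat G^{(\ell)}_{aa}$ and define
$$S_a^{(1)}=1/k_a^{(1)},\qquad S_a^{(\ell+1)}=S_a^{(\ell)}\big(1+q_a\omega(q_a)\big),$$
$$\Gamma^{(\ell)}_{ab}=\big(S_a^{(\ell)}S_b^{(\ell)}\big)^{1/2}\,\widehat G^{(\ell)}_{ab},\qquad I_a^{(\ell)}=\frac1L\sum_{\ell'<\ell}\Gamma^{(\ell')}_{aa}.$$
Write $\mathbb E_\ell$ for the expectation given $\widehat G^{(1)},\dots,\widehat G^{(\ell)}$. These matrices determine $S^{(\ell+1)}$.

Since $1+q\omega(q)=q/\varphi(q)$, we have $\mathbb E_\ell\Gamma^{(\ell+1)}_{aa}=R_{aa}\Gamma^{(\ell)}_{aa}$. The fluctuation around this mean has conditional $L^p$ norm at most $Cn^{-1/2}\Gamma^{(\ell)}_{aa}$. By (A2) and positivity, $\|\Gamma^{(\ell)}\|_p\le C$.

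Next, $S_a^{(\ell+1)}=S_a^{(\ell)}+\omega(q_a)\Gamma^{(\ell)}_{aa}$, and $\|\widehat G^{(\ell)}\|_p\le C/\ell$ by Lemma 7. Therefore
$$\|S_a^{(\ell)}\|_p\le C\ell,\qquad\|S_a^{(L)}-\lambda LI_a^{(L)}\|_p\le C\log L.\tag{E1}$$

Since $\sigma(z)=z+O(|z|^3)$, we have $\kappa_{ab,cd}(G)=R_{ab}R_{cd}\big(G_{ac}G_{bd}+G_{ad}G_{bc}+O(|G|^3)\big)$. Combine this with (C1) and (E1). The increment $\delta\Gamma=\Gamma^{(\ell+1)}-\Gamma^{(\ell)}$ then satisfies, with errors in every $L^p$,
$$\begin{aligned}\mathbb E_\ell\,\delta\Gamma_{ab}&=L^{-1}\rho_{ab}\Gamma_{ab}+O(\ell^{-2}),\\ \mathbb E_\ell\,\delta\Gamma_{ab}\,\delta\Gamma_{cd}&=n^{-1}(\Gamma_{ac}\Gamma_{bd}+\Gamma_{ad}\Gamma_{bc})+O(\ell^{-2}),\\ \delta\Gamma&=O(L^{-1/2}+\ell^{-2}).\end{aligned}\tag{E2}$$
The corresponding generator for $y=(\Gamma,I)$ is
$$\mathcal L=\sum_{a\le b}\rho_{ab}\Gamma_{ab}D_{ab}+\frac\tau2\sum_{a\le b,\,c\le d}(\Gamma_{ac}\Gamma_{bd}+\Gamma_{ad}\Gamma_{bc})D_{ab}D_{cd}+\sum_a\Gamma_{aa}\frac\partial{\partial I_a}.$$

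### E.2 The Backward Equation

The matrix $\Gamma_*$ is singular when inputs coincide, so we need regularity up to the boundary of the cone.

**Lemma 10.** *For smooth compactly supported $F$ there is a smooth function $u$ on $[0,1]\times\mathbb S_+\times\mathbb R^m$, with polynomially bounded derivatives, such that $(\partial_t+\mathcal L)u=0$ and $u(1,\cdot)=F$.*

*Proof.* Consider the chain (1) with $\sigma$ replaced by the identity. Denote its state by $\Gamma$, and adjoin the update $I\mapsto I+\operatorname{diag}\Gamma/L$. Let $P$ be the transition operator of this linear chain, and let $u_\ell=P^{L-\ell}F$. These functions are smooth by (A1). By (A2), the $L^p$ norm of $\Gamma$ grows by at most a constant factor over $L$ steps.

To bound derivatives, fix $w_1,\dots,w_r\in\mathbb R^m$ and start the chain at $\Gamma+\sum_jt_j^2w_jw_j^\top$. Realize its first preactivations as $z_i+\sum_jt_jg_{ij}w_j$, with independent $z_i\sim\mathcal N(0,\Gamma)$ and standard Gaussians $g_{ij}$. Pass them through the $m$ correlated linear networks.

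All preactivations are affine in $t$, so the final state is a quadratic polynomial in $t$. The moment bound for $|t|\le1$ shows that its non-constant coefficients have $L^p$ norms at most $C(1+|\Gamma|)$. Differentiating twice in each $t_j$ at $t=0$ gives
$$\big|D^ru_\ell(\Gamma,I)[w_1w_1^\top,\dots,w_rw_r^\top]\big|\le C(1+|\Gamma|)^{2r}.$$
The matrices $ww^\top$ span the symmetric matrices, and derivatives in $I$ act directly on $F$. So all derivatives of $u_\ell$ have polynomial bounds, uniformly in $\ell$, $L$ and $n$.

As $L\to\infty$ with $L/n\to\tau$, Taylor's formula gives $u_\ell-u_{\ell+1}=L^{-1}(\mathcal Lu_{\ell+1}+o(1))$, uniformly in $\ell$ and locally uniformly in $y$. By the Arzelà–Ascoli theorem and (A3), a subsequence of $u_{\lfloor tL\rfloor}$ converges locally uniformly together with all $y$-derivatives. The limit satisfies $u(t)=F+\int_t^1\mathcal Lu(t')\,dt'$, which also gives the regularity in $t$. ∎

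Start the linear chain at $(\Gamma_*,0)$ and interpolate it linearly with time step $1/L$. By (A2), its increments have $L^p$ norm $O(|t-t'|^{1/2})$, so it is tight by Kolmogorov's criterion. By the same Taylor expansion, every limit point solves the martingale problem for $\mathcal L$. This proves existence of the diffusion.

In any solution, $\Gamma_{aa}$ is a geometric Brownian motion started at $1$. Hence all moments are finite and $I_a(1)>0$ almost surely. Itô's formula gives $\mathbb EF(y(1))=u(0,\Gamma_*,0)$. The law of $y(1)$, and with it that of $H$, is therefore unique.

### E.3 Convergence

Return to the variables $y^{(\ell)}=(\Gamma^{(\ell)},I^{(\ell)})$ of the non-linear network. Taylor's formula, (E2) and Lemma 10 give
$$\mathbb E\,u\big(\tfrac{\ell+1}L,y^{(\ell+1)}\big)-\mathbb E\,u\big(\tfrac\ell L,y^{(\ell)}\big)=O\big(\ell^{-2}+L^{-3/2}+|n^{-1}-\tau L^{-1}|\big).$$
Summing from a fixed layer $\ell_0$, we obtain
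$$\mathbb EF(y^{(L)})=\mathbb E\,u(\ell_0/L,y^{(\ell_0)})+O(1/\ell_0)+o(1).$$
As $L,n\to\infty$, the vector $I^{(\ell_0)}$ tends to $0$ and $\Gamma^{(\ell_0)}$ tends to the correlation matrix of $K^{(\ell_0)}$ at $R=J$. Both converge in probability and have bounded moments. Letting then $\ell_0\to\infty$ shows that $\mathbb EF(y^{(L)})\to u(0,\Gamma_*,0)$. Thus $y^{(L)}\to y(1)$ in distribution.

By (E1) and $I_a(1)>0$, it follows that $\lambda L\,\widehat G^{(L)}\to H$ in distribution. The case $m=1$, $\rho=0$ gives the second statement of the theorem, because $z_i^{(L)}$ is conditionally Gaussian with variance $\widehat G^{(L)}$.

By Lemma 7, all moments of $L\widehat G^{(L)}$ are bounded. Hence $\lambda^{|\pi'|}\Phi_n(\rho)\to\mathbb E\prod_{\alpha\in\pi'}H_\alpha$ for every $\rho\in\Omega$. By (C9) and the Arzelà–Ascoli theorem, the limit is smooth and the convergence holds in every $C^r(\Omega)$. The same then holds for the cumulants, and Theorem 1 gives the first statement. ∎
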